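# The Darling–Erdős-type CUSUM-procedure for functional data: a proof without strong approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torgovitski (2014) showed that the standardized CUSUM statistic, built from long run principal components of an $L^\kappa$-$m$-approximable functional time series, has a Gumbel limit when the mean is constant. We give a short proof of this theorem. The statistic is compared with its counterpart for independent normal vectors by Lindeberg's replacement method, applied along a martingale. Besides the classical normal case, only the Burkholder–Doob inequality is quoted. The argument needs neither causality nor an approximation rate $m^{-\gamma}$ with $\gamma>2$: any summable rate suffices. We also rederive the error bound for the long run covariance estimator, so that the fully data-driven test is covered.

## 1 Introduction

A basic task of change-point analysis is to decide whether the mean of a time series has shifted at an unknown time (see Aue & Horváth (2013) and Horváth & Rice (2024) for overviews). We study this task in the following setting.

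- The observations are serially dependent curves.
- The CUSUM process is standardized at every candidate time, so that its maximum has an extreme value limit of the kind found by Darling & Erdős (1956).

For independent curves, Berkes et al. (2009) applied a CUSUM test to the leading principal component scores. Torgovitski (2015) treated the standardized statistic for $m$-dependent curves. Torgovitski (2014), cited below as [T], extended it to the $L^\kappa$-$m$-approximable series of Hörmann & Kokoszka (2010). The main result of [T] is the Gumbel limit under the null hypothesis (Theorems 3.4 and 3.10 with Corollary 3.13 there).

The proof in [T] rests on the almost sure Wiener approximation of Aue et al. (2014). It also needs a noncausal variant of that approximation for the reversed series, the asymptotic independence of the two ends of the sample, and a multivariate version of Csörgő & Horváth (1997, Theorem 4.1.3). To handle estimated eigenfunctions it adapts inequalities of Berkes et al. (2011), Móricz (1976) and Tómács & Líbor (2006) to Hilbert spaces. The other treatments of dependent data known to us, such as Kamgaing & Kirch (2016) and Horváth & Rice (2024), also go through Wiener approximations. The more recent coupling of Mies & Steland (2023) rests on a quantitative central limit theorem in the Wasserstein metric.

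This article makes two contributions.

1. We prove the limit theorem from two short lemmas, a martingale decomposition and a Taylor expansion. No coupling is constructed, and both ends of the sample are treated at once. The point is that the largest squared weight with which a summand enters the CUSUM process adds up, over all summands, to only $O(\log n)$. Lindeberg's method therefore works as soon as a power of $\log n$ candidate times is discarded at each end. So few candidate times are negligible by a simple moment bound.
2. We obtain the theorem for noncausal series with any summable rate.

The tools are classical. The martingale decomposition is due to Gordin (1969); see also Volný (1993). The replacement method is that of Lindeberg (1922), and smoothing a maximum by high even powers is familiar from limit theorems in Banach spaces (cf. Paulauskas & Račkauskas (1989)). The closest work in method is the Gaussian approximation of maxima by Chernozhukov et al. (2013) and its martingale version by Belloni & Oliveira (2018). Our Lemma 5.2 is an elementary variant of the latter. Jirak et al. (2026) combine martingale approximation and smoothing for maxima over coordinates. Yu & Chen (2021) use Gaussian approximation for trimmed standardized CUSUMs of independent vectors; under polynomial moments they trim a power of $n$, which would be too much here.

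**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of a real separable Hilbert space $H$, and $\|X\|_\kappa=(E\|X\|^\kappa)^{1/\kappa}$. The Euclidean norm of a vector or matrix is $|\cdot|$, and $\mathbf I$ is the $d\times d$ identity matrix. The symbol $x\otimes y$ stands for the kernel $x(t)y(s)$ if $H=L^2[0,1]$ and for the matrix $xy^\top$ if $H=\mathbb R^d$. Its norm is $\|x\|\|y\|$. Constants $C$ may change from line to line and do not depend on $n$ or on running indices.

We observe the $L^2[0,1]$-valued random elements
$$X_i=\mu_i+Y_i,\qquad 1\le i\le n,$$
with deterministic $\mu_i$. The null hypothesis is
$$H_0:\quad \mu_1=\dots=\mu_n .$$
The behaviour under a change is studied in [T] and is not revisited here. The following condition is in force throughout.

**Assumption (M).** The sequence $\{Y_i\}_{i\in\mathbb Z}$ is strictly stationary, $EY_0=0$, and $\|Y_0\|_\nu<\infty$ for some $\nu>2$.

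Section 2 recalls the dependence concept. Section 3 states the limit theorems, and Section 4 treats the estimated eigenstructure. The proofs are collected in Section 5.

## 2 Weakly dependent time series

We use the two-sided definition of [T].

**Definition 2.1.** Let $\kappa\ge2$. An $H$-valued sequence $\{Y_i\}_{i\in\mathbb Z}$ with $\|Y_0\|_\kappa<\infty$ is *$L^\kappa$-$m$-approximable with rate $\delta(m)\to0$* if the following two conditions hold.

1. It is a Bernoulli shift, that is, $Y_i=f(\dots,\varepsilon_{i+1},\varepsilon_i,\varepsilon_{i-1},\dots)$ with a measurable $f$ and i.i.d. random elements $\varepsilon_l$.
2. We have $\|Y_0-Y_0^{(m)}\|_\kappa=O(\delta(m))$. Here $Y_0^{(m)}$ arises from $Y_0$ when all $\varepsilon_l$ with $|l|\ge\max\{\lfloor m/2\rfloor,1\}$ are replaced by independent copies.

**Assumption (D).** The sequence $\{Y_i\}$ is centered and $L^\kappa$-$m$-approximable with $\kappa>2$ and $\sum_m\delta(m)<\infty$.

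For a centered Bernoulli shift and $j\ge0$ put
$$Y_i^{[j]}=E\big[Y_i\,\big|\,\varepsilon_l:|l-i|<j\big],\qquad \tau_\kappa(j)=\|Y_i-Y_i^{[j]}\|_\kappa ,$$
so that $Y_i^{[0]}=0$. For $j\ge1$, the difference $Y_0-Y_0^{[j]}$ is the conditional expectation of $Y_0-Y_0^{(2j)}$ given all the $\varepsilon_l$. In the setting of Definition 2.1, Jensen's inequality therefore gives
$$\tau_\kappa(j)=O(\delta(2j)).\tag{2.1}$$
In particular, (D) implies $\sum_j\tau_\kappa(j)<\infty$.

## 3 The testing procedure

Let $\zeta_r=E[Y_0\otimes Y_r]$ and suppose that
$$\zeta=\sum_{r\in\mathbb Z}\zeta_r\quad\text{converges in }L^2([0,1]^2).\tag{3.1}$$
The integral operator $\mathcal C$ with kernel $\zeta$ is the long run covariance operator. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots\ge0$ and corresponding orthonormal eigenfunctions by $v_1,v_2,\dots$. As in [T], we fix $d\geq 1$ with $\lambda_d>0$.

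The standardized CUSUM of $x_1,\dots,x_n\in H$ at time $1\le k<n$ is
$$U_k(x)=\sqrt{\frac n{k(n-k)}}\sum_{i=1}^k(x_i-\bar x_n)=\sqrt{\frac{n-k}{nk}}\sum_{i=1}^kx_i-\sqrt{\frac k{n(n-k)}}\sum_{i=k+1}^nx_i ,\tag{3.2}$$
and the test statistic is
$$T_n(X;v,\lambda)=\max_{1\le k<n}\bigg(\sum_{r=1}^d\frac{\langle U_k(X),v_r\rangle^2}{\lambda_r}\bigg)^{1/2}.$$
In practice one uses $\hat T_n=T_n(X;\hat v,\hat\lambda)$ with estimates $\hat v_r$ and $\hat\lambda_r$. We set $\hat T_n=\infty$ unless $\hat\lambda_1,\dots,\hat\lambda_d>0$.

Put
$$a_n=(2\log\log n)^{1/2},\qquad b_n=2\log\log n+\tfrac d2\log\log\log n-\log\Gamma(d/2).$$
We say that random variables $W_n$ *obey the Darling–Erdős law* if
$$\lim_{n\to\infty}P(a_nW_n-b_n\le x)=\exp(-2e^{-x})\qquad\text{for all }x\in\mathbb R .$$

**Remark 3.1.** The limit is continuous in $x$, and $(x+b_n)/a_n\sim a_n$. Hence adding a term $o_P(1/a_n)$ to $W_n$, or taking the maximum of $W_n$ and a term $o_P(a_n)$, does not affect whether the law is obeyed.

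The following conditions are those of [T]. We write $S_k=\sum_{i=1}^kY_i$ and $S_k^-=\sum_{i=1}^kY_{-i}$, and $g$ is a positive rate function.

**Assumption (L).** $T_n(Y;v,\lambda)$ obeys the Darling–Erdős law.

**Assumption (P1).** $\max_{1\le k<n}k^{-1/2}(\|S_k\|+\|S_k^-\|)=O_P(g(n))$.

**Assumption (P2).** $\|S_n\|=o_P(n)$.

**Assumption (A1).** Under $H_0$, $\max_{r\le d}|\hat\lambda_r-\lambda_r|=o_P(a_n^{-2})$.

**Assumption (A2).** Under $H_0$, $\max_{r\le d}\|\hat v_r-s_rv_r\|=o_P(1/(a_ng(n)))$ for some random signs $s_r$.

The first theorem is [T, Theorem 3.4].

**Theorem 3.2.** *Assume (3.1), (L), (P1), (A1) and (A2). Then, under $H_0$, $\hat T_n$ obeys the Darling–Erdős law.*

The substance lies in verifying (L), which is done by the main theorem.

**Theorem 3.3.** *Assumption (D) implies (3.1), (L), (P2), and (P1) with $g(n)=(\log n)^{1/\kappa}$. Consequently, if (A1) and (A2) hold with this $g$, then $\hat T_n$ obeys the Darling–Erdős law under $H_0$.*

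This contains [T, Corollary 3.13]. It also contains [T, Theorem 3.10], where the series is causal and $\delta(m)=m^{-\gamma}$ with $\gamma>2$.

## 4 Estimation of the eigenstructure

Let $K$ be a symmetric, bounded, compactly supported function with $K(0)=1$, and let $h_n\to\infty$. The estimator of Horváth et al. (2013), also used in [T], is
$$\hat\zeta=\sum_{r\in\mathbb Z}K(r/h_n)\hat\zeta_r,\qquad \hat\zeta_r=\frac1n\sum_{i=1}^{n-r}(X_i-\bar X_n)\otimes(X_{i+r}-\bar X_n)\quad(r\ge0),$$
where $\hat\zeta_{-r}(t,s)=\hat\zeta_r(s,t)$ and empty sums are zero. The next bound is that of [T, Theorem 4.1], where $\delta$ decays exponentially.

**Theorem 4.1.** *Let $|K(x)-1|=O(|x|^\rho)$ as $x\to0$, for some $\rho>0$. Let $\{Y_i\}$ be $L^4$-$m$-approximable with $\sum_mm^\rho\delta(m)<\infty$. Then, under $H_0$,*
$$E\|\hat\zeta-\zeta\|=O\big(h_n^{3/2}n^{-1/2}+h_n^{-\rho}\big).$$

Now let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the largest positive eigenvalues of the operator with kernel $\hat\zeta$, padded with zeros if necessary. Let $\hat v_r$ be corresponding orthonormal eigenfunctions.

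**Corollary 4.2.** *In the setting of Theorem 4.1, let $h_n=\lfloor cn^{1/\gamma}\rfloor$ with $c>0$ and $\gamma>3$, and let $\lambda_1>\dots>\lambda_{d+1}$. Then, under $H_0$, $\hat T_n$ obeys the Darling–Erdős law.*

## 5 Proofs

We quote two classical results. As in [T], the Gumbel law itself is taken from the theory for independent observations.

**(G)** If $Z_1,Z_2,\dots$ are independent standard normal vectors in $\mathbb R^d$, then $\max_{1\le k<n}|U_k(Z)|$ obeys the Darling–Erdős law. This is Csörgő & Horváth (1997, Theorem 1.3.1) for the family $N(\mu,\mathbf I)$; cf. also Horváth (1993).

**(B)** If $\{M_k\}$ is an $H$-valued martingale with $M_0=0$, and $\kappa\ge2$, then
$$\Big\|\max_{k\le N}\|M_k\|\Big\|_\kappa\le C_\kappa\sqrt N\max_{1\le k\le N}\|M_k-M_{k-1}\|_\kappa .$$
This follows from the inequalities of Doob, Burkholder (1991) and Minkowski.

We also record a consequence of (3.2). If $A\subset\{1,\dots,n-1\}$ is invariant under $k\mapsto n-k$, then
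$$\max_{k\in A}\|U_k(Y)\|\le\max_{k\in A}\frac{\|S_k\|}{\sqrt k}+\max_{k\in A}\frac{\|S_n-S_{n-k}\|}{\sqrt k}.\tag{5.1}$$
By stationarity, the last maximum has the same distribution as $\max_{k\in A}\|S_k^-\|/\sqrt k$.

**Proof of Theorem 3.2.** Under $H_0$ we have $U_k(X)=U_k(Y)$, and the statistic does not depend on the signs of the $v_r$. Put $T_n=T_n(Y;v,\lambda)$ and $T_n'=T_n(Y;\hat v,\lambda)$. The triangle and Cauchy–Schwarz inequalities, followed by (5.1), (P1) and (A2), give
$$|T_n'-T_n|\le\sqrt{d/\lambda_d}\;\max_{r\le d}\|\hat v_r-s_rv_r\|\;\max_{1\le k<n}\|U_k(Y)\|=o_P(1/a_n).$$
Hence $T_n'=O_P(a_n)$ by (L). Now (A1) yields
$$|\hat T_n-T_n'|\le T_n'\max_{r\le d}\big|(\lambda_r/\hat\lambda_r)^{1/2}-1\big|=o_P(1/a_n).$$
The claim follows from (L) and Remark 3.1. ∎

Theorem 3.3 needs two lemmas. Let $\mathcal F_k=\sigma(\varepsilon_l:l\le k)$ and $E_k=E[\,\cdot\mid\mathcal F_k]$.

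**Lemma 5.1.** *Let $\{Y_i\}$ satisfy (D), with $H=L^2[0,1]$ or $H=\mathbb R^d$. There is an $(\mathcal F_k)$-martingale $\{M_k\}_{k\ge0}$ with $M_0=0$, whose increments form a Bernoulli shift of the $\varepsilon_l$, such that for all $N\ge1$:*

*(i) $\|S_N-M_N\|_\kappa\le C$ and $\|M_N\|_\kappa\le C\sqrt N$.*

*(ii) $E\big\|E_0[M_N\otimes M_N]-E[M_N\otimes M_N]\big\|\le C\sqrt N$.*

*Moreover:*

*(iii) If $A\subset\mathbb N$ is covered by $q$ intervals of the form $(N/2,N]$, then*
$$\Big\|\max_{k\in A}k^{-1/2}\big(\|S_k\|+\|S_k^-\|\big)\Big\|_\kappa\le Cq^{1/\kappa}.$$

**Proof.** (i) Define
$$G_k=\sum_{i>k}E_kY_i-\sum_{i\le k}(Y_i-E_kY_i).$$
For $i>k$, the variable $Y_i^{[i-k]}$ is centered and independent of $\mathcal F_k$, so $\|E_kY_i\|_\kappa\le\tau_\kappa(i-k)$. For $i\le k$, the variable $Y_i^{[k-i]}$ is $\mathcal F_k$-measurable, so $\|Y_i-E_kY_i\|_\kappa\le2\tau_\kappa(k-i)$. Thus both series converge in $L^\kappa$, and $\|G_k\|_\kappa\le C$. Put $M_k=S_k+G_k-G_0$. The increments
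$$M_k-M_{k-1}=\sum_{i\in\mathbb Z}(E_kY_i-E_{k-1}Y_i)$$
are martingale differences in $L^\kappa$ and form a Bernoulli shift. Together with (B), this proves (i).

(ii) The sum $M'=\sum_{i=1}^NY_i^{[i]}$ is independent of $\mathcal F_0$, and $\|M_N-M'\|_2\le C+\sum_i\tau_2(i)\le C$. The difference in (ii) therefore equals $E_0\Delta-E\Delta$, where $\Delta=M_N\otimes M_N-M'\otimes M'$. It remains to note that
$$E\|\Delta\|\le\|M_N-M'\|_2\,(\|M_N\|_2+\|M'\|_2)\le C\sqrt N .$$

(iii) By (B) and (i),
$$E\max_{k\le N}\|S_k\|^\kappa\le C\,E\max_{k\le N}\|M_k\|^\kappa+C\sum_{k=1}^NE\|S_k-M_k\|^\kappa\le CN^{\kappa/2}.$$
The same bound holds for $(S_k^-)_{k\le N}$, which is distributed as $(S_N-S_{N-k})_{k\le N}$. So the maximum in (iii) over a single interval $(N/2,N]$ has $\kappa$-th moment at most $C$. Summing over the $q$ intervals proves (iii). ∎

**Lemma 5.2.** *Let $2<\kappa\le3$. Let $B_1,\dots,B_J\in L^\kappa$ be $\mathbb R^d$-valued martingale differences for a filtration $(\mathcal G_j)$, and let $Z_1,\dots,Z_J$ be independent standard normal vectors. Let $p\ge4$ be even, let $\mathcal I$ be a set with at most $2^p$ elements, and let $c_{k,j}$ be real numbers with $|c_{k,j}|\le\alpha_j$ for $k\in\mathcal I$. Put*
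$$\Phi(x_1,\dots,x_J)=\exp\bigg(-\sum_{k\in\mathcal I}\Big|\sum_{j=1}^Jc_{k,j}x_j\Big|^p\bigg).$$
*Then, with $C$ depending only on $d$,*
$$|E\Phi(B)-E\Phi(Z)|\le Cp^3\sum_{j=1}^J\Big(\alpha_j^2\,E\big|E[B_j\otimes B_j\mid\mathcal G_{j-1}]-\mathbf I\big|+\alpha_j^\kappa\,(1+E|B_j|^\kappa)\Big).$$

**Proof.** Fix $x$, an index $j$ and a vector $h\in\mathbb R^d$. Put
$$z=p\alpha_j|h|,\qquad y_k=\sum_ic_{k,i}x_i,\qquad Q(t)=\sum_{k\in\mathcal I}|y_k+tc_{k,j}h|^p .$$
As a polynomial in $t$, $|y_k+tc_{k,j}h|^2$ has coefficients bounded in modulus by those of $(|y_k|+t\alpha_j|h|)^2$. This persists when both are raised to the integer power $p/2$. Also, $s^{p-r}\le2^r(s^p+2^{-p})$ for $s\ge0$ and $r\le 3$, as the cases $s\ge1/2$ and $s<1/2$ show. Hence
$$|Q^{(r)}(0)|\le z^r\sum_{k\in\mathcal I}|y_k|^{p-r}\le(2z)^r(Q(0)+1),\qquad r=1,2,3.$$
The first three derivatives of $e^{-Q}$ equal $e^{-Q}$ times $-Q'$, $Q'^2-Q''$ and $-Q'^3+3Q'Q''-Q'''$, and $(1+Q)^3e^{-Q}$ is bounded. So, uniformly in $x$,
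$$\Big|\frac{d^r}{dt^r}\Phi(x_1,\dots,x_j+th,\dots,x_J)\Big|\le Cz^r,\qquad r=1,2,3.\tag{5.2}$$

Take the $Z_j$ independent of $\mathcal G_J$, and put $\phi_j(h)=\Phi(B_1,\dots,B_{j-1},h,Z_{j+1},\dots,Z_J)$. Then
$$\Phi(B)-\Phi(Z)=\sum_{j=1}^J\big(\phi_j(B_j)-\phi_j(Z_j)\big).$$
Expand $\phi_j$ to second order at $0$. By (5.2), the Hessian has norm at most $Cp^2\alpha_j^2$, and the remainder at $h$ is at most $C\min\{z^2,z^3\}\le Cz^\kappa\le Cp^3\alpha_j^\kappa|h|^\kappa$. The remainders give the second term of the asserted bound.

The Taylor coefficients are bounded and are determined by $\mathcal G_{j-1}$ and $Z_{j+1},\dots,Z_J$. Conditionally on these, $B_j$ and $Z_j$ are centered, with second moments $E[B_j\otimes B_j\mid\mathcal G_{j-1}]$ and $\mathbf I$. So the constant terms cancel, the linear terms have mean zero, and the quadratic terms give the first term of the bound. ∎

**Proof of Theorem 3.3.** For $j=\lfloor|r|/2\rfloor$, the variables $Y_0^{[j]}$ and $Y_r^{[j]}$ are independent and centered. Substituting them for $Y_0$ and $Y_r$, one at a time, gives
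$$\max\big\{\|\zeta_r\|,\ |E\langle Y_0,Y_r\rangle|\big\}\le2\|Y_0\|_2\,\tau_2(\lfloor|r|/2\rfloor).\tag{5.3}$$
Thus the series (3.1) converges absolutely. Lemma 5.1(i) gives (P2), and Lemma 5.1(iii) with $q=O(\log n)$ gives (P1). In view of Theorem 3.2, only (L) remains. For this we may assume $\kappa\le3$.

The standardized scores $\xi_i=(\lambda_r^{-1/2}\langle Y_i,v_r\rangle)_{r\le d}$ satisfy (D) in $\mathbb R^d$, and
$$\sum_{i\in\mathbb Z}E[\xi_0\otimes\xi_i]=\mathbf I,\qquad T_n(Y;v,\lambda)=\max_{1\le k<n}|U_k(\xi)| .$$
For the rest of this proof, $S_k$ and $M_k$ refer to $\{\xi_i\}$. The increments of $M$ are orthogonal and stationary, so $N^{-1}E[M_N\otimes M_N]$ does not depend on $N$. By Lemma 5.1(i), it differs by $O(N^{-1/2})$ from $N^{-1}E[S_N\otimes S_N]$, which tends to $\mathbf I$. Hence
$$E[M_N\otimes M_N]=N\,\mathbf I.\tag{5.4}$$

For large $n$ we choose an exponent, a block length and a trimming length:
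$$p=2\lceil\log^2n\rceil,\qquad \ell=p^8,\qquad k_n=\lceil\ell^{4/(\kappa-2)}\rceil .$$
Then $\ell\le k_n<n/2$, $k_n^{1-\kappa/2}\le\ell^{-2}$ and $\log k_n=O(\log\log n)$. Let $\mathcal I=\{k_n,\dots,n-k_n\}$.

*Step 1: The ends.* The set $A=\{1,\dots,n-1\}\setminus\mathcal I$ is covered by $(n/2,n]$ and $O(\log k_n)$ dyadic intervals. By (5.1), Lemma 5.1(iii) and $\kappa>2$,
$$\max_{k\in A}|U_k(\xi)|=O_P\big((\log\log n)^{1/\kappa}\big)=o_P(a_n).$$

*Step 2: Martingale blocks.* For $1\le j\le J=\lfloor n/\ell\rfloor$ and $k\in\mathcal I$ put
$$B_j=\frac{M_{j\ell}-M_{(j-1)\ell}}{\sqrt\ell},\qquad c_{k,j}=\begin{cases}\sqrt{\ell(n-k)/(nk)},&j\ell\le k,\\[2pt]-\sqrt{\ell k/(n(n-k))},&j\ell>k,\end{cases}$$
and let $V(x)=\max_{k\in\mathcal I}|\sum_{j}c_{k,j}x_j|$. By Lemma 5.1(i) and stationarity, the remainders $R_k=S_k-M_{\ell\lfloor k/\ell\rfloor}$ satisfy $\|R_k\|_\kappa\le C\sqrt\ell$. By (3.2),
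$$\Big|U_k(\xi)-\sum_jc_{k,j}B_j\Big|\le\frac{|R_k|}{\sqrt k}+\frac{|R_n-R_k|}{\sqrt{n-k}} .$$
Bounding the maximum by the sum, we obtain
$$E\max_{k\in\mathcal I}\Big|U_k(\xi)-\sum_jc_{k,j}B_j\Big|^\kappa\le C\ell^{\kappa/2}\sum_{k\ge k_n}k^{-\kappa/2}\le C\ell^{3/2}k_n^{1-\kappa/2}\le C\ell^{-1/2}.$$
Thus $\max_{k\in\mathcal I}|U_k(\xi)|=V(B)+o_P(1/a_n)$. By Step 1 and Remark 3.1, (L) holds if and only if $V(B)$ obeys the Darling–Erdős law.

Steps 1 and 2 apply equally to an i.i.d. standard normal sequence. There $M_k=S_k$, and the blocks are again independent and standard normal. So (G) shows that $V(Z)$ obeys the law. It remains to compare $V(B)$ with $V(Z)$.

*Step 3: Replacement.* Let $\alpha_j=\max_{k\in\mathcal I}|c_{k,j}|$. If $j\ell\le k$, then $c_{k,j}^2\le\ell/k\le1/j$. If $j\ell>k$, then $n-k\ge\max\{J-j,1\}\,\ell$, so $c_{k,j}^2\le\ell/(n-k)\le2/(J-j+1)$. Therefore
$$\max_j\alpha_j^2\le\ell/k_n,\qquad\sum_{j=1}^J\alpha_j^2\le C\log n .\tag{5.5}$$
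Let $\mathcal G_j=\mathcal F_{j\ell}$. Lemma 5.1(i) and (ii), together with (5.4) and stationarity, give
$$E|B_j|^\kappa\le C,\qquad E\big|E[B_j\otimes B_j\mid\mathcal G_{j-1}]-\mathbf I\big|\le C\ell^{-1/2}.$$
For $u\ge1$, let $\Phi_u$ be the function of Lemma 5.2 with coefficients $c_{k,j}/u$. The lemma applies because $n\le2^p$. With (5.5) it yields, uniformly in $u\ge1$,
$$|E\Phi_u(B)-E\Phi_u(Z)|\le Cp^3(\log n)\big(\ell^{-1/2}+(\ell/k_n)^{\kappa/2-1}\big)\le\frac{C\log n}{p}\to0 .\tag{5.6}$$

Put $\eta=1/\log n$, so that $e^{p\eta}\ge n^2$. Since $e^{-n(V/u)^p}\le\Phi_u\le e^{-(V/u)^p}$, we have
$$\mathbf 1\{V\le ue^{-\eta}\}-\tfrac1n\ \le\ \Phi_u\ \le\ \mathbf 1\{V\le ue^{\eta}\}+\tfrac1n .\tag{5.7}$$
Fix $x\in\mathbb R$ and let $u_n=(x+b_n)/a_n$. Applying (5.6) and (5.7) with $u=u_ne^{\pm\eta}$ gives
$$P\big(V(Z)\le u_ne^{-2\eta}\big)-o(1)\ \le\ P\big(V(B)\le u_n\big)\ \le\ P\big(V(Z)\le u_ne^{2\eta}\big)+o(1).$$
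Because $\eta b_n\to0$, we have $a_nu_ne^{\pm2\eta}-b_n\to x$. So both outer terms tend to $\exp(-2e^{-x})$, and (L) follows. ∎

**Proof of Theorem 4.1.** The argument for (5.3) applies to any centered, square-integrable Bernoulli shift $\{W_i\}$ in a Hilbert space. Denote its coefficients by $\tau_2^W(j)$. Summing over the lags gives
$$E\Big\|\sum_{i=1}^NW_i\Big\|^2\le8N\|W_0\|_2\sum_{j\ge0}\tau_2^W(j).\tag{5.8}$$
Fix $0\le r<n$ and take $W_i=Y_i\otimes Y_{i+r}-\zeta_r$. For all $j$ we have $\tau_2^W(j)\le\|W_0\|_2\le\|Y_0\|_4^2$. For $j\ge r$, the variable $Y_0^{[j-r]}\otimes Y_r^{[j-r]}-\zeta_r$ depends only on the $\varepsilon_l$ with $|l|<j$. Conditional expectation is the best $L^2$-approximation, so Hölder's inequality gives $\tau_2^W(j)\le2\|Y_0\|_4\,\tau_4(j-r)$. Hence the right-hand side of (5.8) is at most $CN(1+r)$.

Under $H_0$,
$$\hat\zeta_r-\zeta_r=\frac1n\sum_{i=1}^{n-r}W_i-\frac rn\zeta_r-\frac{S_{n-r}\otimes S_n+S_n\otimes(S_n-S_r)-(1-r/n)\,S_n\otimes S_n}{n^2}.$$
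By Lemma 5.1(i), the last fraction has expected norm at most $C/n$. Therefore
$$E\|\hat\zeta_r-\zeta_r\|\le C\sqrt{(1+|r|)/n}.$$
This bound is trivial for $r\ge n$ and extends to negative $r$ by symmetry. Since $K$ is bounded, $|K(x)-1|\le C|x|^\rho$ for all $x$. It follows that
$$E\|\hat\zeta-\zeta\|\le C\sum_{|r|\le Ch_n}\sqrt{(1+|r|)/n}+Ch_n^{-\rho}\sum_{r\in\mathbb Z}|r|^\rho\|\zeta_r\| .$$
The first sum is $O(h_n^{3/2}n^{-1/2})$, and the second converges by (5.3) and (2.1). ∎

**Proof of Corollary 4.2.** We use the standard perturbation argument (cf. Horváth & Kokoszka (2012, Lemmas 2.2 and 2.3)). By Theorem 4.1, $e_n=\|\hat\zeta-\zeta\|=O_P(n^{-\epsilon})$ for some $\epsilon>0$. Moreover, $e_n$ bounds the norm of the difference of the two self-adjoint operators.

Let $r\le d$. On the event $\{e_n<\lambda_d\}$, the min–max principle gives $|\hat\lambda_r-\lambda_r|\le e_n$, and hence $\|(\mathcal C-\lambda_r)\hat v_r\|\le2e_n$. Put $\beta=\min_{r\le d}(\lambda_r-\lambda_{r+1})$. The component of $\hat v_r$ orthogonal to $v_r$ then has norm at most $2e_n/\beta$, so $\|\hat v_r-s_rv_r\|\le2\sqrt2\,e_n/\beta$ for a suitable sign $s_r$. Thus (A1) and (A2) hold with $g(n)=(\log n)^{1/4}$, and Theorem 3.3 applies with $\kappa=4$. ∎

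## References

Aue A., Hörmann S., Horváth L., Hušková M. (2014) Dependent functional linear models with applications to monitoring structural change. *Statistica Sinica*, 24:1043–1073.

Aue A., Horváth L. (2013) Structural breaks in time series. *Journal of Time Series Analysis*, 34:1–16.

Belloni A., Oliveira R.I. (2018) A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Berkes I., Gabrys R., Horváth L., Kokoszka P. (2009) Detecting changes in the mean of functional observations. *Journal of the Royal Statistical Society B*, 71:927–946.

Berkes I., Hörmann S., Schauer J. (2011) Split invariance principles for stationary processes. *Annals of Probability*, 39:2441–2473.

Burkholder D.L. (1991) Explorations in martingale theory and its applications. In: *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464, 1–66. Springer.

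Chernozhukov V., Chetverikov D., Kato K. (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41:2786–2819.

Csörgő M., Horváth L. (1997) *Limit Theorems in Change-Point Analysis*. Wiley.

Darling D.A., Erdős P. (1956) A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal*, 23:143–155.

Gordin M.I. (1969) The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176.

Hörmann S., Kokoszka P. (2010) Weakly dependent functional data. *Annals of Statistics*, 38:1845–1884.

Horváth L. (1993) The maximum likelihood method for testing changes in the parameters of normal observations. *Annals of Statistics*, 21:671–680.

Horváth L., Kokoszka P. (2012) *Inference for Functional Data with Applications*. Springer.

Horváth L., Kokoszka P., Reeder R. (2013) Estimation of the mean of functional time series and a two-sample problem. *Journal of the Royal Statistical Society B*, 75:103–122.

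Horváth L., Rice G. (2024) *Change Point Analysis for Time Series*. Springer.

Jirak M., Peer D., Wu W.B. (2026) Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

Kamgaing J.T., Kirch C. (2016) Detection of change points in discrete valued time series. In: *Handbook of Discrete-Valued Time Series*. Chapman & Hall/CRC.

Lindeberg J.W. (1922) Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225.

Mies F., Steland A. (2023) Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli*, 29:3114–3140. arXiv:2203.03237.

Móricz F. (1976) Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 35:299–314.

Paulauskas V., Račkauskas A. (1989) *Approximation Theory in the Central Limit Theorem: Exact Results in Banach Spaces*. Kluwer.

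Tómács T., Líbor Z. (2006) A Hájek–Rényi type inequality and its applications. *Annales Mathematicae et Informaticae*, 33:141–149.

[T] Torgovitski L. (2014) A Darling–Erdős-type CUSUM-procedure for functional data II. arXiv:1407.3625. Theorem numbers refer to the revised version.

Torgovitski L. (2015) A Darling–Erdős-type CUSUM-procedure for functional data. *Metrika*, 78:1–27.

Volný D. (1993) Approximating martingales and the central limit theorem for strictly stationary processes. *Stochastic Processes and their Applications*, 44:41–74.

Yu M., Chen X. (2021) Finite sample change point inference and identification for high-dimensional mean vectors. *Journal of the Royal Statistical Society B*, 83:247–270. arXiv:1711.08747.
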